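# A Constant-Factor Rule for Choosing Single-Vertex Interventions in Markov Equivalence Classes with Uniform or Modular Priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Observational data determine a causal directed acyclic graph (DAG) only up to Markov equivalence, and interventions are needed to identify it. A main reason for counting the DAGs in an equivalence class is to choose these interventions. For the expected number of adaptive single-vertex interventions, an efficient rule within a factor two of the optimum is known for trees. For general classes, the known guarantees lose a factor logarithmic in the number of vertices.

In this paper, we obtain a constant factor for every Markov equivalence class. We assume that each intervention has unit cost and reveals the parents of its target without error. We first prove that, for any distribution on the class of a connected chordal graph, one can draw a vertex, independently of the DAG, that is an ancestor of each given vertex with probability at least one half. Then we show that intervening on such vertices uses at most six times the optimal expected number of interventions, under the uniform prior and under every modular prior. The rule is computed in polynomial time for the uniform prior and for modular priors given as tables. Finally, we show that no constant factor holds for rules that choose the intervention leaving the smallest class, whether they use its largest size, its mean size or the entropy of the outcome. For the minimax criterion, the loss on $p$ vertices can be $\Omega(\log p/\log\log p)$.

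**Keywords:** Directed acyclic graphs; Markov equivalence class; Intervention design; Approximation algorithm; Causality

## 1. Introduction

Directed acyclic graphs (DAGs) are a standard language for causal relationships among variables (Pearl, 2000). Several DAGs may encode the same conditional independencies, so an observational study typically ends with a Markov equivalence class of candidates (Verma and Pearl, 1990; Andersson et al., 1997). An intervention on a variable reveals the directions of the edges at that variable. Since experiments are costly, one would like to choose each target in the light of earlier outcomes and to finish with as few experiments as possible.

The size of a class, that is, its number of DAGs, has long been used for this purpose. He and Geng (2008) propose a minimax criterion and a maximum entropy criterion, both computed from the sizes of the sub-classes that an intervention may leave. Motivated in part by these criteria, He, Jia and Yu (2015) count a class by partitioning it into rooted sub-classes. Wienöbst et al. (2023) count it in polynomial time, and Sharma (2023) extends this to a bounded number of prescribed edge directions. These works make the counts available. They do not tell us whether counts can be turned into a nearly optimal sequence of experiments.

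Guarantees of two kinds are known for the number of adaptive interventions. For trees, Greenewald et al. (2019) show that intervening on a central vertex is within a factor two of the optimal expected number. They also show that maximizing information can be far from optimal. Berendsohn et al. (2023) analyze the central vertex rule in the language of search trees. Beyond trees, the usual benchmark is the verification number, the fewest interventions that would confirm the true DAG if it were guessed in advance (Squires et al., 2020; Porwal et al., 2022). Choo et al. (2022) come within a factor $O(\log p)$ of it for every DAG with $p$ vertices. On a path, every strategy loses a logarithmic factor against this benchmark, so the comparison cannot give a constant. Constant factors are known for a different objective, the number of edges oriented by a fixed budget of non-adaptive experiments (Ghassami et al., 2018). To our knowledge, $O(\log p)$ is the best previous polynomial-time guarantee for the expected number of interventions in a general class.

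We give a rule that is within a factor six of the best adaptive strategy on every class. This holds for the uniform prior and for every prior that is a product of positive weights of parent sets. The rule rests on a structural fact. In a connected chordal graph, the probabilities of the edge directions yield a lottery over the vertices whose outcome is an ancestor of any given vertex with probability at least one half. Whichever vertex an optimal strategy would choose next, our target therefore has an even chance of lying upstream of it. The proof also gives an exponential tail bound and a bound for misspecified priors.

We also show that the sizes of the sub-classes left by one intervention can be misleading. We construct classes in which, round after round, one vertex leaves a stochastically smaller class than every other vertex. Following these vertices takes arbitrarily many interventions, while four suffice on average. This applies to both criteria of He and Geng (2008), including the minimax criterion, which is within a factor two on trees.

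Section 2 reviews equivalence classes and interventions. Section 3 presents the rule and its guarantees, and Section 4 treats criteria based on sizes. Section 5 concludes. The proofs are collected in the Appendix.

## 2. Markov Equivalence Classes and Interventions

For a DAG $\mathcal D$, let $\mathrm{pa}(v)$ be the set of parents of $v$ and $\mathrm{de}(v)$ the set of its descendants. We count a vertex among its own descendants and ancestors. A *root* is a vertex without parents, and a *v-structure* is an induced subgraph $u\to v\leftarrow z$. A *clique* is any set of pairwise adjacent vertices.

Two DAGs are Markov equivalent exactly when their skeletons and v-structures agree (Verma and Pearl, 1990). A class is represented by its *essential graph* $\mathcal C$, in which an edge is directed when all members orient it in the same way. We write $[\mathcal C]$ for the class and $p$ for the number of vertices. The connected components of the undirected part of $\mathcal C$ are its *chain components*. Each is an undirected and connected chordal graph, or UCCG (Andersson et al., 1997). For a UCCG $\mathcal U$, the class $[\mathcal U]$ consists of the acyclic orientations in which every parent set is a clique.

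We use three known facts. The first is Theorem 5 of He, Jia and Yu (2015). The second follows from maximum cardinality search (Tarjan and Yannakakis, 1984). The third is closely related to the descriptions of intervention outcomes by Hauser and Bühlmann (2014) and AhmadiTeshnizi et al. (2020), and we include its short proof.

**Lemma 1** *Let $\mathcal U$ be a UCCG.*

1. *Every $\mathcal D\in[\mathcal U]$ has exactly one root.*
2. *Every ordering of a clique is the beginning of a topological order of some member of $[\mathcal U]$.*
3. *In every $\mathcal D\in[\mathcal U]$, the set $\mathrm{de}(v)$ is the connected component of $v$ in $\mathcal U-\mathrm{pa}(v)$.*

Throughout, $\mathcal C$ is known and the true DAG $\mathcal D\in[\mathcal C]$ is not. An *intervention* on a vertex $v$ has unit cost and returns $\mathrm{pa}(v)$. After some interventions, a member of $[\mathcal C]$ is *consistent* if it agrees with all outcomes. In the *current graph*, an edge is directed when all consistent DAGs orient it in the same way.

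**Lemma 2 (He and Geng (2008); Hauser and Bühlmann (2012))** *The chain components of the current graph are induced subgraphs and are UCCGs. The consistent DAGs are exactly those obtained by replacing every chain component $\mathcal U$, independently, by a member of $[\mathcal U]$.*

We call a chain component *open* if it has at least two vertices, and we write $\mathcal D_{\mathcal U}$ for the subgraph of $\mathcal D$ induced on $\mathcal U$.

A *strategy* $\sigma$ chooses each target as a function of the earlier outcomes, and stops when only one DAG is consistent. Let $T_\sigma(\mathcal D)$ be its number of interventions. For a distribution $\pi$ on $[\mathcal C]$, put

$$\mathrm{OPT}(\pi)=\min_\sigma\ \mathbb E_{\mathcal D\sim\pi}\,T_\sigma(\mathcal D).$$

No limit is placed on the computation used by $\sigma$. A randomized strategy is a mixture of deterministic ones, so randomization does not lower the minimum.

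**Definition 3 (modular prior)** *A distribution $\pi$ on $[\mathcal C]$ is* modular *if there are positive weights $w_v(\cdot)$ with*

$$\pi(\mathcal D)\propto\prod_v w_v(\mathrm{pa}(v)).$$

The uniform prior, which underlies criteria based on sizes, has all weights equal to one. Posteriors given by decomposable scores are also modular. So is every positive prior on a tree, since there a DAG is determined by its root.

By Lemma 2, under a modular prior the orientations of the current chain components are independent given the outcomes so far. The distribution of $\mathcal D_{\mathcal U}$ is again modular, and it depends only on $\mathcal U$ and on the directed edges entering $\mathcal U$.

**Example 1.** A star and a path with $p$ vertices both represent classes of size $p$. In both, one intervention at the root confirms a correct guess. Under the uniform prior, the star has $\mathrm{OPT}=1$. The path has $\mathrm{OPT}\ge\log_3p$, since each intervention has at most three outcomes. Thus neither the size nor the verification number determines $\mathrm{OPT}$ up to a constant.

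## 3. Choosing Interventions in a Markov Equivalence Class

In Section 3.1, we construct a lottery over the vertices of a UCCG and state its main property. In Section 3.2, we use it to choose interventions. In Section 3.3, we show that it can be computed efficiently.

### 3.1 A Likely Ancestor of Every Vertex

Let $\mathcal U$ be a UCCG, and let $\mathcal D$ have an arbitrary distribution on $[\mathcal U]$. For adjacent vertices define the *margin*

$$g(z,v)=\mathbb P(z\to v)-\mathbb P(v\to z),$$

and put $g(v,v)=0$. A *lottery* is a probability distribution $\rho$ on the vertices. If $z$ and the support of $\rho$ together form a clique, we write $g(z,\rho)=\sum_v\rho(v)g(z,v)$.

**Definition 4 (unbeaten lottery)** *A lottery $\rho$ is* unbeaten *if its support $Q$ is a clique and $g(z,\rho)\le0$ for every vertex $z$ such that $Q\cup\{z\}$ is a clique.*

On a complete graph, these are the maximal lotteries of voting theory (Fishburn, 1984), which exist by the minimax theorem. In a general graph only adjacent vertices are compared, and we also have to find the right clique.

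Algorithm 1 does so along a *perfect elimination ordering*, an ordering in which the later neighbors of each vertex form a clique. Every chordal graph has one. We fix deterministic procedures for finding the ordering and for solving the linear systems.

---

**Algorithm 1:** *Lottery*$(\mathcal U,g)$

**Input:** a UCCG $\mathcal U$ and the margins $g$ of its edges.

**Output:** an unbeaten lottery.

1. Find a perfect elimination ordering $x_1,\dots,x_q$ of $\mathcal U$. Let $K_i$ consist of $x_i$ and its later neighbors.
2. For $i=1,\dots,q$, look for a lottery $\rho$ on $K_i$ satisfying
$$g(x_i,\rho)=0,\qquad g(z,\rho)\le0\ \text{ for all }z\in K_i.\tag{1}$$
3. Return a solution for the first $i$ at which (1) is feasible.

---

**Theorem 5** *For every UCCG $\mathcal U$ and every distribution on $[\mathcal U]$, Algorithm 1 returns an unbeaten lottery.*

Definition 4 involves only one clique and its common neighbors. The next theorem shows that it controls the whole graph.

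**Theorem 6 (a likely ancestor)** *Let $\mathcal D$ have any distribution on the class of a UCCG $\mathcal U$. Let $v$ be drawn from an unbeaten lottery, independently of $\mathcal D$. Then for every vertex $b$ of $\mathcal U$,*

$$\mathbb P\big(b\in\mathrm{de}(v)\big)\ge\tfrac12 .$$

**Example 2.** On a tree, an unbeaten lottery is supported on vertices whose removal leaves no branch containing the root with probability above $1/2$. These are the central vertices of Greenewald et al. (2019). On a large complete graph with the uniform prior, no lottery can replace $1/2$ by a larger constant.

Randomization may be necessary. Give probability $1/3$ to each of the orders $(v_1,v_2,v_3)$, $(v_2,v_3,v_1)$ and $(v_3,v_1,v_2)$ of a triangle. Then each vertex is an ancestor of one of the others with probability only $1/3$, while the uniform lottery is unbeaten.

### 3.2 The Number of Interventions

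Algorithm 2 draws each target from an unbeaten lottery of an open component.

---

**Algorithm 2:** *Identify*$(\mathcal C,\pi)$

**Input:** an essential graph $\mathcal C$ and a modular prior $\pi$.

**Output:** the true DAG.

1. If the current graph has no open component, return it.
2. Take any open component $\mathcal U$. Compute its margins $g$ under $\pi$, given the outcomes so far.
3. Draw $v$ from *Lottery*$(\mathcal U,g)$ and intervene on $v$.
4. Update the current graph and go to Step 1.

---

The following theorem is our main result. Probabilities and expectations are over both the DAG and the draws of the algorithm.

**Theorem 7** *Let $\mathcal C$ be any essential graph, let $\pi$ be a modular prior on $[\mathcal C]$, and let $T$ be the number of interventions made by Algorithm 2.*

1. *If $\mathcal D\sim\pi$, then*
$$\mathbb E\,T\le6\,\mathrm{OPT}(\pi).$$
*If all chain components of $\mathcal C$ are trees, the factor is $2$.*

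2. *If $\mathcal D\sim\pi$, then for every strategy $\sigma$ and every $t\ge0$,*
$$\mathbb P\big(T\ge9\,T_\sigma(\mathcal D)+t\big)\le(2/3)^t .$$

3. *If the algorithm uses $\pi$ but $\mathcal D$ has an arbitrary distribution $\mu$ on $[\mathcal C]$, then*
$$\mathbb E\,T\le9\,\mathrm{OPT}(\mu)+\frac{\mathrm{KL}(\mu\,\|\,\pi)}{\ln(3/2)},$$
*where $\mathrm{KL}(\mu\,\|\,\pi)=\sum_{\mathcal D}\mu(\mathcal D)\ln\big(\mu(\mathcal D)/\pi(\mathcal D)\big)$.*

Part 2 compares the algorithm with a competitor on the same DAG. For instance, suppose that some strategy identifies every member of the class with at most $W$ interventions. Then under its prior, Algorithm 2 uses fewer than $9W+12$ interventions with probability above $0.99$.

### 3.3 Calculating the Lottery

Under the uniform prior, $\mathbb P(u\to v)$ is the number of members of $[\mathcal U]$ containing $u\to v$, divided by the size of $[\mathcal U]$. Both counts are covered by Theorem 3.2 of Sharma (2023). That theorem counts the members of a class with prescribed edge directions in time $O(k!\,k^2p^4)$, where $k$ bounds the number of endpoints of prescribed edges within a clique. Here $k=2$.

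For other priors we use a weighted form of the rooted partition of He, Jia and Yu (2015). A *weight table* lists a positive integer $w_v(P)$ for every vertex $v$ and every parent set $P$ that $v$ has in some member of $[\mathcal C]$.

**Theorem 8** *Algorithm 2 has at most $p$ rounds. The lottery of each round can be computed exactly in time polynomial in $p$ for the uniform prior, and in time polynomial in the input length for a modular prior given by a weight table.*

Simulating the algorithm gives an estimate of the experimental effort that a class requires, before any experiment is run.

**Corollary 9** *Let $\pi$ be the uniform prior and let $\varepsilon,\delta\in(0,1)$. A randomized algorithm with expected time polynomial in $p$, $1/\varepsilon$ and $\log(1/\delta)$ returns a number between $\mathrm{OPT}(\pi)$ and $(6+\varepsilon)\mathrm{OPT}(\pi)$ with probability at least $1-\delta$.*

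## 4. Criteria Based on Sizes of Sub-classes

In this section the prior is uniform. For a vertex $v$ of a UCCG $\mathcal U$, let $Z_v$ be the number of members of $[\mathcal U]$ that have the same parent set at $v$ as the random DAG $\mathcal D$. Thus $Z_v$ is the size of the class left by an intervention on $v$.

The minimax criterion of He and Geng (2008) minimizes $\max Z_v$. Their maximum entropy criterion maximizes the entropy of the outcome, which amounts to minimizing $\mathbb E\log Z_v$. One might also minimize $\mathbb EZ_v$. The following definition covers all three.

**Definition 10 (size-greedy strategy)** *A vertex $v$ of $\mathcal U$ is* dominant *if, for every other vertex $u$,*

$$\max Z_v<\max Z_u\qquad\text{and}\qquad\mathbb P(Z_v\le s)\ge\mathbb P(Z_u\le s)\ \text{ for all }s.$$

*A strategy is* size-greedy *if it intervenes on the dominant vertex whenever there is exactly one open component and that component has a dominant vertex.*

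Minimizing $\mathbb E\,\varphi(Z_v)$ is size-greedy for every strictly increasing $\varphi$, and so is the minimax criterion. This is true however ties are broken.

**Theorem 11** *Under the uniform prior, the following hold for every integer $L\ge1$.*

1. *There is a UCCG with $\mathrm{OPT}\le4$ on which every size-greedy strategy makes at least $L/2$ interventions in expectation.*
2. *There is a UCCG with $\mathrm{OPT}\le4$ and $p\le(40L+6)(10L+5)^L$ on which the minimax criterion makes at least $L/2$ interventions in expectation. Hence this criterion can exceed the optimum by a factor $\Omega(\log p/\log\log p)$.*

*In both graphs, every clique has at most three vertices.*

By Theorem 7, Algorithm 2 makes at most 24 interventions in expectation on all these graphs.

## 5. Conclusions

We have shown that counting Markov equivalent DAGs suffices to choose single-vertex interventions within a constant factor of the optimal expected number, for every class and every modular prior. The useful counts are those of the two directions of each edge, because they locate a likely ancestor of every vertex. Choosing the intervention that leaves the smallest class has no such guarantee.

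We do not claim that the factor six is best possible. Our results assume error-free outcomes and equal costs. They do not cover experiments with several simultaneous targets, and they do not bound the worst case over all DAGs within a constant factor. For priors that are not modular, we have only the bound in Theorem 7(3).

## Appendix A. Proofs

For a vertex set $F$ of a UCCG, $\partial F$ denotes the set of vertices outside $F$ that have a neighbor in $F$.

**Proof of Lemma 1(3):**

A directed path from $v$ avoids $\mathrm{pa}(v)$, so $\mathrm{de}(v)$ lies in the stated component. Conversely, take a shortest path $v=u_0,u_1,\dots,u_k$ in $\mathcal U-\mathrm{pa}(v)$. Its first edge points away from $v$. If $u_{i-1}\to u_i$, then $u_i\to u_{i+1}$, because $u_{i-1}$ and $u_{i+1}$ are not adjacent. Hence $u_k\in\mathrm{de}(v)$. ■

**Proof of Theorem 5:**

The point mass at $x_q$ solves (1) for $i=q$, so the algorithm returns a lottery $\rho$. Let $i$ be the index at which it stops. The support $Q$ of $\rho$ lies in $K_i$ and is therefore a clique.

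Suppose that $\rho$ is not unbeaten. Take the largest $j$ such that $Q\cup\{x_j\}$ is a clique and $g(x_j,\rho)>0$. By (1), $x_j\notin K_i$, and in particular $j\ne i$.

First suppose that $j>i$. Then $x_j$ is not adjacent to $x_i$, so $x_i\notin Q$. Every $v\in Q$ is adjacent to both vertices. The events $x_i\to v$ and $x_j\to v$ are disjoint, since together they would form a v-structure. Hence

$$g(x_i,v)+g(x_j,v)=2\,\mathbb P(x_i\to v)+2\,\mathbb P(x_j\to v)-2\le0 .$$

Averaging over $\rho$ gives $g(x_j,\rho)\le-g(x_i,\rho)=0$, a contradiction.

Now suppose that $j<i$. The vertices of $Q$ are later neighbors of $x_j$, so $\rho$ is a lottery on $K_j$. By the choice of $j$, we have $g(z,\rho)\le0$ for all $z\in K_j\setminus\{x_j\}$.

The matrix $g$ on $K_j$ is skew-symmetric, so the zero-sum game that it defines has value zero. Thus some lottery $\rho'$ on $K_j$ satisfies $g(z,\rho')\le0$ for all $z\in K_j$. Since $g(x_j,\rho)>0\ge g(x_j,\rho')$, a convex combination of $\rho$ and $\rho'$ solves (1) for the index $j$. This contradicts the choice of $i$. ■

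**Proof of Theorem 6:**

Let $\rho$ be the lottery and $Q$ its support. Let $W\supseteq Q$ be the set of vertices $z$ for which $Q\cup\{z\}$ is a clique. For $z\in W$, the inequality $g(z,\rho)\le0$ says that $\mathbb P(z\to v)\le\mathbb P(v\to z)$. Therefore

$$\mathbb P(v=z\text{ or }v\to z)\ge\tfrac12\qquad(z\in W).\tag{2}$$

This proves the theorem for $b\in W$.

Let $b\notin W$. Let $F$ be the component of $b$ in $\mathcal U-W$, and put $S=\partial F$. Then $S$ is a nonempty subset of $W$. In every member of $[\mathcal U]$,

$$u\notin F\cup S,\quad s\in S,\quad u\to s\qquad\Longrightarrow\qquad b\in\mathrm{de}(s)\subseteq\mathrm{de}(u).\tag{3}$$

Indeed, $\mathrm{pa}(s)$ is a clique containing $u$, and $u$ has no neighbor in $F$. So $\mathrm{pa}(s)$ is disjoint from $F$. Since $F$ is connected and contains a neighbor of $s$, Lemma 1(3) gives $F\subseteq\mathrm{de}(s)$.

Next we show that $Q\not\subseteq S$. Assume that $Q\subseteq S$, and choose $f_0\in F$ with as many neighbors in $Q$ as possible. Since $f_0\notin W$, some $a\in Q$ is not adjacent to $f_0$. Take a shortest path $f_0,\dots,f_k,a$ with all $f_i\in F$.

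Let $s\in Q$ be any neighbor of $f_0$, and let $i$ be the largest index with $f_i$ adjacent to $s$. If $i<k$, then $s,f_i,\dots,f_k,a$ is a chordless cycle of length at least four. Hence $i=k$. Thus $f_k$ is adjacent to $a$ and to every neighbor of $f_0$ in $Q$, contrary to the choice of $f_0$.

Two cases remain.

*Case 1: $Q\cap S=\emptyset$.* Fix $s\in S$. By (2), $v\to s$ has probability at least $1/2$. By (3), this event implies $b\in\mathrm{de}(v)$.

*Case 2: both $Q_1=Q\cap S$ and $Q_2=Q\setminus S$ are nonempty.* Skew-symmetry gives $\sum_{z\in Q}\rho(z)g(z,\rho)=0$. No term is positive, so $g(z,\rho)=0$ for every $z\in Q$. Multiply these equations by $\rho(z)$ and sum over $z\in Q_2$. The pairs inside $Q_2$ cancel, leaving

$$\sum_{u\in Q_2}\ \sum_{s\in Q_1}\rho(u)\rho(s)\,g(u,s)=0 .$$

Draw $u$ and $s$ from $\rho$ conditioned on $Q_2$ and on $Q_1$ respectively, independently of each other and of $\mathcal D$. The last equation says that $\mathbb P(u\to s)=1/2$. On this event, (3) shows that $b$ is a descendant of both $u$ and $s$. Consequently

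$$\mathbb P\big(b\in\mathrm{de}(v)\mid v\in Q_1\big)\ge\tfrac12\qquad\text{and}\qquad\mathbb P\big(b\in\mathrm{de}(v)\mid v\in Q_2\big)\ge\tfrac12,$$

and the theorem follows. ■

**Proof of Theorem 7:**

Fix a deterministic strategy $\sigma$. Until the last step, $\mathcal D\sim\pi$.

*Step 1: the order of the components does not affect $T$.* Attach to each vertex set $\tau$ an independent uniform random number $\xi_\tau$. Use it to draw the target if $\tau$ becomes an open component. A target becomes a chain component by itself, so each vertex set is processed at most once and $T\le p$.

The lottery of a component depends only on that component and on the edges entering it. By Lemma 2, an intervention leaves the other components unchanged. It splits its own component in a way that depends only on that component, the target and the outcome. Hence $\mathcal D$ and the numbers $\xi_\tau$ determine the family of all components that ever occur, whatever choices are made in Step 2 of the algorithm. The number of open components in this family is $T$.

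We may therefore process the components in the following order. Let $b$ be the next target of $\sigma$. As long as $b$ lies in an open component, run a round of Algorithm 2 on that component. Once $b$ is a component by itself, $\mathrm{pa}(b)$ can be read from the current graph. Give this outcome to $\sigma$, and continue with its next target.

When $\sigma$ stops, the outcomes given to it determine $\mathcal D$. All consistent DAGs agree with these outcomes, so no open component remains. Thus this procedure has exactly $T$ rounds.

*Step 2: each round succeeds with probability at least $1/2$.* Consider a round with component $\mathcal U$, target $v$ and waiting vertex $b\in\mathcal U$. Call it *successful* if $b$ is a descendant of $v$ in $\mathcal D_{\mathcal U}$.

The earlier targets and outcomes determine $\mathcal U$ and $b$. Given them, $\mathcal D$ has the distribution $\pi$ restricted to the consistent DAGs. The target $v$ is an independent draw from an unbeaten lottery for $\mathcal D_{\mathcal U}$. By Theorem 6, the conditional probability of success is at least $1/2$. By Lemma 1(3), whether the round succeeded is determined once its outcome is known.

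*Step 3: the number $Y$ of successful rounds is at most $3T_\sigma(\mathcal D)$.* Consider a successful round, and let $F$ be the set of descendants of $v$ in $\mathcal D_{\mathcal U}$. By Lemma 1(3), $F$ is the same in all DAGs that remain consistent. In each of them, all edges of $\mathcal U$ between $F$ and its complement point into $F$. Hence the new chain component $\mathcal U'$ of $b$ lies inside $F$.

If $\mathcal U'=\{b\}$, then $\sigma$ moves on to its next target. There are at most $T_\sigma(\mathcal D)$ successful rounds of this first kind.

Otherwise $\mathcal U'$ is open and does not contain $v$. The root $r$ of $\mathcal D_{\mathcal U'}$ is then a descendant of $v$ other than $v$, so it has a parent in $\mathcal U$. Every earlier component containing $r$ contains $\mathcal U$, so $r$ was not the root of any earlier component. Let $R$ be the set of roots of all open components that ever occur. We have shown that there are at most $|R|$ successful rounds of this second kind.

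To bound $|R|$ we use covered edges, as Choo et al. (2022) do for verification. An edge $r\to r'$ is *covered* if $\mathrm{pa}(r')=\mathrm{pa}(r)\cup\{r\}$. Reversing an edge gives a Markov equivalent DAG if and only if the edge is covered (Chickering, 1995).

For each $r\in R$, choose an open component $\mathcal H$ of which $r$ was the root. Let $r'$ be the second vertex in a topological order of $\mathcal D_{\mathcal H}$. By Lemma 1(1), $r$ is the only parent of $r'$ in $\mathcal D_{\mathcal H}$. Reversing $r\to r'$ therefore gives a member of $[\mathcal H]$, and by Lemma 2 a member of $[\mathcal C]$. So $r\to r'$ is covered in $\mathcal D$. The reversed DAG differs from $\mathcal D$ only in the parent sets of $r$ and $r'$, so $\sigma$ must intervene on one of these two vertices.

The $|R|$ chosen edges have distinct tails. They also have distinct heads: two covered edges $r_1\to r'$ and $r_2\to r'$ would make each of $r_1,r_2$ a parent of the other. Each target of $\sigma$ thus lies on at most two of these edges. Hence $|R|\le2T_\sigma(\mathcal D)$, and

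$$Y\le3\,T_\sigma(\mathcal D).\tag{4}$$

If the chain components of $\mathcal C$ are trees, every edge inside $F$ points away from $v$ in all consistent DAGs. Rounds of the second kind do not occur, and $Y\le T_\sigma(\mathcal D)$.

*Step 4: the three bounds.* By Step 2,

$$\mathbb E\,Y\ge\sum_{i=1}^p\tfrac12\,\mathbb P(T\ge i)=\tfrac12\,\mathbb E\,T .$$

Taking $\sigma$ optimal for $\pi$ and using Step 3 proves part 1.

For part 2, form a product with a factor $1/2$ for each successful round and a factor $3/2$ for each other round. By Step 2, each factor has conditional expectation at most one. There are at most $p$ factors, so $\mathbb E\big[(3/2)^T3^{-Y}\big]\le1$. Since $3\le(3/2)^3$, inequality (4) gives

$$\mathbb E\big[(3/2)^{\,T-9T_\sigma(\mathcal D)}\big]\le1.\tag{5}$$

Markov's inequality proves part 2.

For part 3, take $\sigma$ optimal for $\mu$ and put $f(\mathcal D)=\mathbb E[T\mid\mathcal D]-9T_\sigma(\mathcal D)$. This function does not depend on how $\mathcal D$ is drawn. By (5) and Jensen's inequality, $\mathbb E_\pi(3/2)^f\le1$. A second use of Jensen's inequality gives

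$$\ln(3/2)\,\mathbb E_\mu f-\mathrm{KL}(\mu\,\|\,\pi)=\mathbb E_\mu\ln\frac{(3/2)^{f(\mathcal D)}\pi(\mathcal D)}{\mu(\mathcal D)}\le\ln\mathbb E_\pi(3/2)^f\le0 .$$

This is part 3. ■

**Proof of Theorem 8:**

The bound on the number of rounds was shown above. The current graph can be updated in polynomial time (Hauser and Bühlmann, 2012). Algorithm 1 solves at most $p$ linear programs with at most $p$ variables each. It therefore suffices to compute the margins as exact rational numbers. For the uniform prior this was done in Section 3.3.

Suppose that a weight table is given, and let $\mathcal U$ be an open component. We omit from the notation the parents outside $\mathcal U$, which are fixed. Let $F$ be a nonempty connected vertex set of $\mathcal U$ such that $\partial F$ is a clique, possibly empty. Call an orientation of the edges meeting $F$ *admissible* if it is acyclic, all edges from $\partial F$ point into $F$, and the parent set of each vertex of $F$ is a clique. Let $\Phi(F)$ be the sum of $\prod_{u\in F}w_u(\mathrm{pa}(u))$ over the admissible orientations.

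In an admissible orientation, the graph induced on $F$ has a unique root $r$. Every $s\in\partial F$ is a parent of $r$. To see this, take a child of $s$ in $F$ and walk back to $r$ along a directed path in $F$. At each step, $s$ and the preceding vertex share a child. So they are adjacent, and $s$ is a parent of that vertex too.

After $r$ is removed, each component $F'$ of $F-r$ has $\partial F'\subseteq\partial F\cup\{r\}$, which is a clique. These components carry arbitrary admissible orientations, independently of each other. Hence

$$\Phi(F)=\sum_{\substack{r\in F\\ r\text{ adjacent to all of }\partial F}}w_r(\partial F)\prod_{F'\text{ component of }F-r}\Phi(F').$$

Each $F$ is a component of $\mathcal U-\partial F$, so there are at most $p$ such sets for each clique. By Lemmas 1(2) and 2, the number of nonempty cliques of $\mathcal U$ is at most the number of table entries. The recursion therefore takes polynomial time, and all its values have polynomial length.

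Its value on the whole of $\mathcal U$ is the normalizing constant. Running it again with $w_v(P)$ replaced by zero whenever $u\notin P$ gives the numerator of $\mathbb P(u\to v)$. ■

**Proof of Corollary 9:**

If the class has one member, return zero. Otherwise $\mathrm{OPT}\ge1$. A uniform member of $[\mathcal C]$ can be sampled in expected polynomial time (Wienöbst et al., 2023). Simulate Algorithm 2 on $O(p^2\varepsilon^{-2}\log(2/\delta))$ independent samples. Since $0\le T\le p$, Hoeffding's inequality shows that the average is within $\varepsilon/2$ of $\mathbb ET$ with probability at least $1-\delta$. Return the average plus $\varepsilon/2$, and use $\mathrm{OPT}\le\mathbb ET\le6\,\mathrm{OPT}$. ■

**Proof of Theorem 11:**

A *2-tree* is built from an edge by repeatedly adding a vertex adjacent to both ends of an existing edge. It is a UCCG with $2p-3$ edges and no clique of four vertices. The *size of an outcome* is the number of DAGs that produce it.

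**Lemma 12** *Let $\mathcal U$ be a 2-tree. The members of $[\mathcal U]$ correspond one-to-one to the ordered edges $(r,r')$, where $r$ is the root and $\mathrm{pa}(r')=\{r\}$. An intervention on $v$ has the following outcomes.*

1. *The outcome $\emptyset$ has size $\deg(v)$.*
2. *For each neighbor $u$, the outcome $\{u\}$ has size one.*
3. *For each edge $P$ between two neighbors of $v$, let $F$ be the component of $v$ in $\mathcal U-P$. The outcome is $P$ exactly when $r,r'\notin F$. In that case $\mathcal U-F$ is the only open component left.*

**Proof** A member of $[\mathcal U]$ has one root, and its in-degrees are at most two and sum to $2p-3$. So exactly one vertex $r'$ has in-degree one, and every topological order begins with $r,r'$. Every ordered edge occurs, by Lemma 1(2).

Two members with the same pair $(r,r')$ have the same in-degrees. Consider the edges on which they differ, oriented as in the first member. These edges have equal in-degree and out-degree at each vertex, so they contain a directed cycle unless there are none. This proves the correspondence and items 1 and 2.

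If $\mathrm{pa}(v)=P$, then $F=\mathrm{de}(v)$. Some topological order lists the vertices outside $F$ first, and there are at least two of them, so $r,r'\notin F$.

Conversely, by Lemma 1(2), orient the graph on $P\cup F$ with $P$ first and $v$ next, and keep the directions of the edges meeting $F$. Combining them with any member of $[\mathcal U-F]$ gives a member of $[\mathcal U]$ with $\mathrm{pa}(v)=P$. Every ordered edge outside $F$ arises in this way, which proves item 3. ■

*The construction.* We use 2-trees with two marked adjacent vertices, a *hub* and a *top*. Given $d\ge0$ such graphs $G_1,\dots,G_d$ with tops $x_1,\dots,x_d$, and an integer $h\ge1$, define $G=J(G_1,\dots,G_d;h)$ as follows.

- Identify the hubs of the $G_i$ to one vertex $b$, or take a new vertex $b$ if $d=0$.
- Add a vertex $x$ adjacent to $b,x_1,\dots,x_d$, and a vertex $y$ adjacent to $b$ and $x$.
- Add $h$ vertices, called *pages*, each adjacent to $x$ and $y$.

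The hub of $G$ is $b$ and its top is $x$. We call the subgraph on $x$, $y$ and the pages a *book*.

All graphs below arise by repeating this operation. By induction, $G$ is a 2-tree that can be built starting from the edge $bx$, and $G-b$ is connected. Write $N_i$ for the size of $[G_i]$ and $N$ for the size of $[G]$. Counting edges gives

$$N=\sum_iN_i+2d+4h+6.\tag{6}$$

By Lemma 12, the outcomes at $x$ are:

- one outcome of size $d+h+2$;
- $d+h+2$ outcomes of size one, and $h+1$ outcomes of size two;
- for each $i$, an outcome of size $N_i$, which leaves $G_i$ as the only open component.

Suppose that $G$ contains $k$ books in all, including those of the $G_i$. The $2k$ neighbors of $b$ induce a tree. Each book with $h'$ pages gives an outcome at $b$ of size $4h'+2$, which leaves that book open. Each of the other $k-1$ edges of the tree gives an outcome of size two. Hence the outcomes at $b$ that do not correspond to books contain $4k+2(k-1)<6k$ DAGs in total.

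Let $c_u(s)$ be the number of DAGs for which $Z_u\le s$.

**Lemma 13** *Suppose that $1\le d\le h$ and $\max_iN_i\le h\le\sum_iN_i$. Then $\max Z_x=d+h+2<\max Z_u$ for every $u\ne x$. Moreover, $c_x(s)\ge c_u(s)$ for all $s$ and all $u\ne b$.*

**Proof** The value of $\max Z_x$ follows from the list above. The vertex $b$ has an outcome of size $4h+2>d+h+2$.

Let $u\notin\{b,x\}$, and let $F$ be its component in $G-\{b,x\}$. Apply Lemma 12(3) at $x_i$ or at $y$, whichever lies in $F$. It shows that all DAGs whose ordered edge avoids $F$ give the same outcome at $u$. The number of other DAGs is $N_i+2$ if $F=G_i-b$, and $4h+4$ if $y\in F$. So $u$ has an outcome of size at least

$$N-4h-4=\sum_iN_i+2d+2>d+h+2 .$$

It remains to compare $c_x(s)$ and $c_u(s)$ for $1\le s<d+h+2$. If $u\in G_i-b$, then $c_u(s)\le N_i+2\le c_x(1)$. If $u$ is a page, then $c_u(s)\le4\le c_x(1)$.

Apart from its large outcome, $y$ has $h+2$ outcomes of size one, $h$ of size two and one of size $h+2$. So $c_y(s)\le c_x(s)$ for $s<h+2$. For the remaining values of $s$,

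$$c_x(s)\ge d+3h+4+\sum_iN_i\ge4h+4=c_y(s).\qquad ■$$

*An upper bound on the optimum.* Suppose that $G$ is built with $L+1$ nested levels of the operation, and that each book has at least $t\ge L$ pages. Intervene first on $b$.

If $b$ is not the root, what remains open is at most a book or an edge. Two more interventions orient it.

The hub is the root with probability $2k/N\le1/(2t)$, since $N\ge4tk$. In that case we must find the second vertex $r'$ in the tree of neighbors of $b$. An intervention on the top either identifies $r'$ as $x$ or $y$, or shows which $G_i$ contains it. So $L+1$ more interventions suffice. Therefore

$$\mathrm{OPT}\le3+\frac{L+1}{2t}\le4.\tag{7}$$

*Proof of (2).* Put $m=10L$. Let $G^{(0)}$ be the graph with $d=0$ and $h=m$. Let $G^{(j)}$ be formed from $m$ copies of $G^{(j-1)}$, with $h$ equal to the size of $[G^{(j-1)}]$. For $j\ge1$ we have $h\ge4m+6$, so Lemma 13 applies, and the minimax criterion must choose the top.

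By (6), the class of $G^{(j)}$ has size at most $(m+5)h$. The intervention therefore leaves a copy of $G^{(j-1)}$ with probability at least $m/(m+5)\ge1-1/(2L)$. Starting from $G^{(L)}$, the criterion makes at least $L$ interventions with probability at least $(1-1/(2L))^L\ge1/2$.

The number of vertices is at most the size of the class, which is at most $(4m+6)(m+5)^L$. Together with (7), this proves (2).

*Proof of (1).* Put $m=18L$. For $t\ge3m$ we define graphs $G(j,t)$ in which every book has at least $t$ pages. Let $G(0,t)$ be the graph with $d=0$ and $h=t$.

For $j\ge1$, set $t_1=t$. For $a=1,\dots,m$, let $H_a=G(j-1,t_a)$, and let $t_{a+1}$ be the size of $[H_a]$. Then $t_{a+1}>4t_a$. Let $M$ be a common multiple of $t_2,\dots,t_{m+1}$. Form $G(j,t)$ from $M/t_{a+1}$ copies of $H_a$ for each $a$, with $h=2M$. The class sizes of the copies of each $H_a$ sum to $M$, so $\sum_iN_i=mM$.

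The number of books satisfies $k\le1+mM/(4t)\le1+M/12$. Since $M\ge12$, we get $6k\le M$, and hence $d<k\le M/6$. Lemma 13 applies. To show that $x$ is dominant, it remains to check that $c_x(s)\ge c_b(s)$ for $1\le s<d+h+2$.

Let $\ell$ be the number of indices $a\in\{1,\dots,m\}$ with $t_{a+1}\le s$. The outcomes of size one at $x$ and the copies of $H_1,\dots,H_\ell$ give

$$c_x(s)\ge2M+\ell M .$$

Now consider the outcomes at $b$. The newest book gives an outcome of size $4h+2>s$. For $a\ge\ell+2$, every book in a copy of $H_a$ gives an outcome of size greater than $t_a$, and $t_a>s$. For each $a$, the books in the copies of $H_a$ account for at most $M$ DAGs, by the correspondence with ordered edges. Hence

$$c_b(s)\le6k+(\ell+1)M\le2M+\ell M\le c_x(s).$$

So $x$ is dominant, and every size-greedy strategy intervenes on it. By (6), $N\le(m+9)M$. With probability at least $m/(m+9)\ge1-1/(2L)$, the only open component left is a graph $G(j-1,t')$ with $t'\ge3m$. Starting from $G(L,3m)$, the strategy therefore makes at least $L$ interventions with probability at least $1/2$. By (7), this graph has $\mathrm{OPT}\le4$. ■
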